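\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avin}{in}
\DeclareMathOperator{\avout}{out}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bad}{\mathcal{B}}

\title{Uniform Column Sampling without Incoherence:\\ The Optimal Number of Exceptional Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error of projecting a matrix with $m$ columns onto $s$ of them, chosen uniformly at random. Theorems of Gittens and of March and Biros bound the spectral norm of this error by about $\sqrt{m/s}\,\sigma_{r+1}$, provided that $s\gtrsim m\gamma\log(r/\delta)$. Here $\gamma$ is the rank $r$ coherence and $\delta$ is the failure probability. A single column of high leverage makes this condition impossible to meet.

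We prove a theorem with no condition on the matrix or the sample size. With probability $1-\delta$, the error is at most $\sqrt{1+m/((1-\epsilon)s)}\,\sigma_{r+1}$ outside a set of
\[
O\Big(\frac{m}{\epsilon s}\Big[r\,e^{-\epsilon^2s/(32m\gamma)}+\log\frac e\delta\Big]\Big)
\]
columns. For large $s$ this implies the earlier theorems, up to a constant factor in the sample size. For an arbitrary matrix, it shows that $O(r)$ samples give the same error bound on $99\%$ of the columns. The best previous method for coherent matrices leaves $O(mr\log(r/\delta)/(\epsilon^2s))$ exceptions. We show that our dependence on $r$, $\epsilon$ and $\delta$ is optimal, and that the dependence on $\gamma$ is optimal up to the constant in the exponent. We also give a version for ridge leverage scores and an error bound for far-field compression of arbitrary kernels.
\end{abstract}

\section{Introduction}

Let $K\in\R^{m\times n}$ contain the values of a kernel between $m$ targets and $n$ sources, and let $q\in\R^n$ be a vector of charges. Fast summation methods evaluate the potentials
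\begin{equation}
u=Kq
\end{equation}
by replacing $K$ with a matrix of low rank. To save any work, they must find this matrix without forming $K$. March and Biros \cite{MB} proposed to compute it from a random sample of the rows of $K$, that is, of the columns of $A=K^\top$.

Their main theorem (Theorem~\ref{thm:MB} below) justifies uniform sampling when the sample size is of order $m\gamma\log r$, where $\gamma$ is the largest rank $r$ leverage score of $A$. This hypothesis has two drawbacks. First, $\gamma$ is set by the worst target, and a few targets close to the sources can make it of order one. Second, the factor $\log r$ is present even if all leverage scores are equal. Neither can be dropped from a bound that covers every column.

We therefore ask how many columns must be left out for the same spectral norm bound to hold on the rest. In a summation method, these are the targets that need direct evaluation. We determine the order of their number in the worst case.

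\subsection{Contributions}

\begin{itemize}
\item We extend the theorem of \cite{MB} to all matrices and all sample sizes (Theorem~\ref{thm:main}). The number of exceptional columns is $O\big(m(r+\log(1/\delta))/(\epsilon s)\big)$. Compared with the bound that follows from Cohen \emph{et al.}~\cite{CLMMPS}, this replaces $r\log(r/\delta)$ by $r+\log(1/\delta)$ and $\epsilon^{-2}$ by $\epsilon^{-1}$.

\item We show that the term involving $r$ decays exponentially in $\epsilon^2 s/(m\gamma)$. The known bounds for the whole matrix, in terms of either coherence or ridge leverage scores, follow as special cases (Corollary~\ref{cor:whole}).

\item We prove matching lower bounds (Theorem~\ref{thm:lower}). They also show that $\log r$ cannot be removed if the exceptional set is fixed before sampling, as it is in the approach of \cite{CLMMPS}.

\item We bound the error of an interpolative decomposition computed from sampled rows, with no assumption on the kernel or the points (Theorem~\ref{thm:id}).
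\end{itemize}
The upper bounds all come from a lower-tail inequality for sums of sampled rank one matrices (Theorem~\ref{thm:dom}), which takes the place of the matrix Chernoff inequality.

\subsection{Limitations}

The exceptional set is defined by a convex program that involves the whole matrix. We bound its size, but we do not locate it in sublinear time. In general this is impossible, since a single unseen entry can make a column exceptional.

Our constants are explicit but not optimized, and for moderate $r$, $1/\epsilon$ and $1/\delta$ the earlier bounds can be numerically smaller. The lower bounds are asymptotic and concern part (a) of Theorem~\ref{thm:main}. We report no experiments.

\subsection{Related work}\label{sec:related}

\textbf{Coherence.}
Gittens \cite{Gittens} analyzed the Nystr\"om method with uniform sampling; see also \cite{GM}. The Nystr\"om error for $A^\top A$ is the squared projection error for $A$, so his theorem gives a slightly sharper form of the bound in \cite{MB}. We take that form as our benchmark. Chiu and Demanet \cite{CD} and Cortinovis and Ying \cite{CY} study skeleton decompositions from uniform samples, assuming incoherent or sparse factors. Such assumptions are expensive to verify. Problem 4.4 of \cite{Simons} asks when column selection on $O(r)$ random rows performs like column selection on all rows. Theorem~\ref{thm:id} gives an unconditional error bound in that setting, for all but a small fraction of the rows.

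\textbf{Ridge leverage scores.}
Later analyses replace the coherence by ridge leverage scores and the rank by an effective dimension \cite{Bach,AM,MM}. For uniform sampling they still require a sample size proportional to the largest score times a logarithm. Adaptive methods such as randomly pivoted Cholesky \cite{Epperly} avoid the largest score, but they need the column norms of $A$ and hence all entries of $K$.

\textbf{Sampling with exceptions.}
The sampling lemma of Karger, Klein and Tarjan \cite{KKT,Karger} implies that, among $m$ vectors in $\R^r$, on average at most $mr/s$ lie outside the span of the sample. It gives no control of conditioning.

The closest work to ours is that of Cohen, Lee, Musco, Musco, Peng and Sidford \cite{CLMMPS}, and the idea that a uniform sample spectrally approximates most of any matrix is theirs. They prove that the leverage scores estimated from the sample have expected sum at most $mr/s$. Used directly, this loses a factor $r$ in the squared error. They also prove that all leverage scores can be brought down to $\alpha$ by shrinking at most $r/\alpha$ vectors. Combined with the matrix Chernoff inequality \cite{Tropp}, this gives our error bound \eqref{eq:main} outside a fixed set of at most
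\begin{equation}\label{eq:cohen}
\frac{2mr\log(r/\delta)}{\epsilon^2s}
\end{equation}
columns. We know of no better earlier bound for general matrices.

\textbf{Bounds without logarithms.}
Lower bounds on sample covariance matrices need no logarithmic oversampling under moment or small-ball assumptions \cite{SV,KM,Oliveira}. Theorem~\ref{thm:dom} makes no such assumption.

\subsection{Organization}

Section~\ref{sec:overview} describes the compression scheme and our approach. Section~\ref{sec:theory} states the upper bounds and section~\ref{sec:lower} the lower bounds. Complete proofs are in the appendix (section~\ref{sec:appendix}). Table~\ref{tab:notation} lists the notation.

\begin{table}[t]
\centering
\caption{Notation. Norms are Euclidean or spectral, and logarithms are natural.}\label{tab:notation}
\begin{tabular}{|c|l|}\hline
$A=K^\top$ & nonzero $n\times m$ matrix with columns $a_1,\dots,a_m$, where $m\ge n$\\
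$\sigma_i$, $r$ & $i$th largest singular value of $A$; target rank, $1\le r<n$\\
$S$ & uniformly random subset of $[m]=\{1,\dots,m\}$ of size $s\ge1$\\
$A_T$, $K_T$ & columns of $A$, and rows of $K$, with indices in $T$\\
$\Pi$ & orthogonal projector onto the range of $A_S$\\
$J$, $J^c$ & exceptional set and its complement in $[m]$\\
$\epsilon$, $\delta$ & accuracy parameter and failure probability\\
$p$, $\eta$ & $p=s/m$ and $\eta=(1-\epsilon)p$\\ \hline
\end{tabular}
\end{table}

\section{Overview of sampled outgoing representations}\label{sec:overview}

A rank $r$ interpolative decomposition (ID) of $K_S$ consists of a set $\mathcal I$ of $r$ sources, called the skeleton, and a matrix $P\in\R^{r\times n}$ whose columns indexed by $\mathcal I$ form the identity. For $s\ge r$, there is always an ID such that \cite{GE,CGMR}
\begin{equation}\label{eq:id}
\max_{i,j}|P_{ij}|\le1,\qquad
\|K_S-K_S(:,\mathcal I)P\|\le\sqrt{1+r(n-r)}\;\sigma_{r+1}(K_S).
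\end{equation}
The scheme of \cite{MB} uses the same $\mathcal I$ and $P$ for every target, so it replaces $K$ by $\tilde K=K(:,\mathcal I)P$. It needs $sn+mr$ kernel evaluations. It is accurate on a set of targets if charges that produce small potentials on $S$ also produce small potentials on that set. In other words, the quadratic form of the sampled rows must dominate that of the rows in question.

\subsection{Our approach}

Earlier proofs fix the quadratic form to be dominated and then apply the matrix Chernoff inequality. This requires every direction to be well sampled, which is the source of the logarithm. We look at the sample first, and give up only on targets that depend on the directions it has covered poorly.

A convex program selects these targets. Its solution is stable under the addition of one index to the sample, which lets us count them by a leave-one-out argument. The regularizer in the program plays the part of the barrier functions in spectral sparsification \cite{BSS,ALO}, and the use of a trace in the count follows \cite{CLMMPS}.

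\section{Theoretical results}\label{sec:theory}

\textbf{Two problem cases.}
Suppose that one column of $A$ is long and orthogonal to the others. A small sample will probably miss it, and then $\|(I-\Pi)A\|$ is large. Suppose instead that $A$ consists of $m/r$ copies of each of $r$ orthonormal vectors. Unless $s$ is of order $r\log r$, one of them is probably missed, and the error is again large. In the first case, however, only one column is lost. In the second, the expected fraction lost is at most $e^{-s/r}$. Our theorem shows that losses are limited in a similar way for every matrix.

\begin{definition}
Let $V_1\in\R^{m\times r}$ contain the leading $r$ right singular vectors of $A$. The \emph{coherence} is $\gamma=\max_j\|V_1^\top e_j\|^2\in[r/m,1]$. For $\lambda>0$, the \emph{ridge leverage scores} are the numbers $a_j^\top(AA^\top+\lambda I)^{-1}a_j$. Their maximum is $\gamma_\lambda$, and their sum is the \emph{effective dimension} $d_\lambda=\sum_i\sigma_i^2/(\sigma_i^2+\lambda)$.
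\end{definition}

\subsection{Known bounds and main results}

The theorem that we improve is the following.

\begin{theorem}[March and Biros \cite{MB}]\label{thm:MB}
Let $\epsilon,\delta\in(0,1)$ and $s\ge m\gamma\log(2r/\delta)/[(1+\epsilon)\log(1+\epsilon)-\epsilon]$. With probability at least $1-\delta$,
\[
\|(I-\Pi)A\|^2\le\Big(1+\frac{(1+\epsilon)m}{(1-\epsilon)^2s}\Big)\sigma_{r+1}^2 .
\]
\end{theorem}

Theorem 2 of \cite{Gittens} gives the factor $1+m/((1-\epsilon)s)$ for $s\ge2\epsilon^{-2}m\gamma\log(r/\delta)$. We keep this smaller factor and remove the condition on $s$. From now on, $\epsilon\in(0,1/2]$, $\delta\in(0,1)$, and
\begin{equation}\label{eq:k}
k(d,\gamma)=\frac{16m}{\epsilon s}\left[6d\exp\Big(-\frac{\epsilon^2s}{32m\gamma}\Big)+\log\frac e\delta\right].
\end{equation}

\begin{theorem}\label{thm:main}
Let $A$ be any matrix, and sample $s$ of its $m$ columns uniformly without replacement, where $1\le s\le m$.
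\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, there is a set $J\subseteq[m]$ with $|J|\le k(r,\gamma)$ such that
\begin{equation}\label{eq:main}
\|(I-\Pi)A_{J^c}\|^2\le\Big(1+\frac{m}{(1-\epsilon)s}\Big)\sigma_{r+1}^2 .
\end{equation}
\item[(b)] Fix $\lambda>0$. With probability at least $1-\delta$, there is a set $J\subseteq[m]$ with $|J|\le k(d_\lambda,\gamma_\lambda)$ such that
\begin{equation}\label{eq:ridge}
A_{J^c}A_{J^c}^\top\preceq\frac{m}{(1-\epsilon)s}A_SA_S^\top+\lambda I,
\qquad\text{and hence}\qquad\|(I-\Pi)A_{J^c}\|^2\le\lambda .
\end{equation}
\end{enumerate}
\end{theorem}

For example, take $\epsilon=1/2$ and $\alpha\in(0,1)$. By part (a), the error is at most $\sqrt{1+2m/s}\,\sigma_{r+1}$ outside a fraction $\alpha$ of the columns as soon as
\[
s\ge\frac{32}{\alpha}\Big(6r+\log\frac e\delta\Big)
\qquad\text{or}\qquad
s\ge\max\Big\{128\,m\gamma\log\frac3\alpha,\ \frac{64}\alpha\log\frac e\delta\Big\}.
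\]
The first condition does not involve the coherence. The second has $\log(3/\alpha)$ where Theorem~\ref{thm:MB} has $\log r$.

In part (b) we may take $\lambda=r^{-1}\sum_{i>r}\sigma_i^2$ if this is positive, and then $d_\lambda\le2r$. Thus $O((r+\log(1/\delta))/\alpha)$ samples also give squared error $r^{-1}\sum_{i>r}\sigma_i^2$ outside a fraction $\alpha$ of the columns, with no factor $m/s$.

Both parts follow from the next inequality. For vectors $v_1,\dots,v_m$, write $M_T=\sum_{j\in T}v_jv_j^\top$ and $M=M_{[m]}$.

\begin{theorem}\label{thm:dom}
Let $d,\gamma>0$, and let $v_1,\dots,v_m\in\R^N$ satisfy $M\preceq I$, $\tr M\le d$ and $\|v_j\|^2\le\gamma$ for all $j$. With probability at least $1-\delta$, there is a set $J\subseteq[m]$ with $|J|\le k(d,\gamma)$ such that
\begin{equation}\label{eq:dom}
M_{J^c}\preceq\eta^{-1}M_S+(I-M).
\end{equation}
\end{theorem}

The proof, given in the appendix, runs as follows. A convex program assigns a positive definite matrix $X$ to each sample, and $j$ is exceptional when its score $v_j^\top Xv_j$ reaches a threshold. The optimality conditions give \eqref{eq:dom}. They also show that, if $J$ is large, the sampled indices have smaller scores on average than the other indices would have after being added to the sample. By exchangeability, such a gap is exponentially unlikely. The thresholds are random, which makes ties rare and yields the factor $\epsilon^{-1}$.

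\textbf{The error on the whole matrix.}
If no small set of columns carries much of the leading singular subspace, the exceptional columns can be put back.

\begin{corollary}\label{cor:whole}
\begin{enumerate}
\item[(a)] Suppose that $\|V_1(J,:)\|^2\le\Gamma<1$ whenever $|J|\le k(r,\gamma)$. With probability at least $1-\delta$,
\[
\|(I-\Pi)A\|^2\le\Big(1+\frac{m}{(1-\epsilon)(1-\Gamma)s}\Big)\sigma_{r+1}^2 .
\]
The hypothesis holds with $\Gamma=\epsilon$ if $s\ge32\epsilon^{-2}m\gamma\log(4r/\delta)$.
\item[(b)] If $s\ge32\epsilon^{-2}m\gamma_\lambda\log(4\max\{d_\lambda,1\}/\delta)$, then $\|(I-\Pi)A\|^2\le\frac{1+\epsilon}{1-\epsilon}\lambda$ with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}

Up to a constant factor in the sample size, part (a) contains Theorem~\ref{thm:MB}, and part (b) is the usual ridge leverage guarantee for uniform sampling. The general hypothesis of part (a) is a small-ball condition of the kind used in \cite{KM}.

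\textbf{The error in the potentials.}
We now return to the scheme of section~\ref{sec:overview}.

\begin{theorem}\label{thm:id}
For any $K$, with probability at least $1-\delta$ there is a set $J$ of at most $k(r,\gamma)$ targets such that
\begin{equation}\label{eq:allq}
\|K_{J^c}q\|\le\eta^{-1/2}\|K_Sq\|+(1+\eta^{-1/2})\,\sigma_{r+1}\|q\|
\qquad\text{for all }q\in\R^n .
\end{equation}
On this event, every ID that satisfies \eqref{eq:id} has
\[
\|(Kq-\tilde Kq)_{J^c}\|\le\Big(1+2\sqrt{\frac{m}{(1-\epsilon)s}}\Big)\sqrt{1+r(n-r)}\;\sigma_{r+1}\|q\|
\qquad\text{for all }q\in\R^n .
\]
\end{theorem}

The set $J$ depends on neither the charges nor the skeleton.

\section{Lower bounds}\label{sec:lower}

Let $k^*$ be the smallest size of a set $J$ that satisfies \eqref{eq:main}. It is a function of the sample.

\begin{theorem}\label{thm:lower}
Fix $r\ge1$, $\epsilon\in(0,1/2]$ and $\Lambda>0$, and put $\theta=e^{-2-4\Lambda}$. Let $s\to\infty$ and $m/s\to\infty$. There are matrices with $\epsilon^2s/(m\gamma)\to\Lambda$ that have the following properties.
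\begin{enumerate}
\item[(a)] For $l=1,\dots,r$,
\[
\liminf\Prob\Big\{k^*\ge l\,\frac{\Lambda m}{\epsilon s}\Big\}\ge\Prob\{\mathrm{Binomial}(r,\theta)\ge l\}.
\]
\item[(b)] If $J$ is fixed before sampling and $|J|\le r\Lambda m/(2\epsilon s)$, then \eqref{eq:main} holds with probability at most $(1-\theta)^{r/2}+o(1)$.
\end{enumerate}
\end{theorem}

\textbf{Rank, accuracy and confidence.}
For $\Lambda=1$, part (a) shows that $\Omega(mr/(\epsilon s))$ exceptions are needed with constant probability. For $\delta<e^{-4}$, take $l=1$ and $\Lambda=\frac14\log(1/\delta)-1$, so that $\theta=e^2\delta$. Then $\Lambda m/(\epsilon s)$ exceptions are needed with probability greater than $\delta$. For all $\delta$ below an absolute constant, the worst case over matrices therefore has order
\[
\frac{m\,(r+\log(1/\delta))}{\epsilon s}.
\]

\textbf{Coherence.}
For fixed $\Lambda\ge1$ and large $r$, part (a) gives $k^*=\Omega(mre^{-4\Lambda}/(\epsilon s))$ with probability close to one. The exponential factor in \eqref{eq:k} is $e^{-\Lambda/32}$ in the limit, so only the constant in its exponent can be improved.

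\textbf{Dependence on the sample.}
Take $r\ge 2$ and $\Lambda=\frac18\log r$ in part (b). A fixed set of at most $mr\log r/(16\epsilon s)$ columns then succeeds with probability at most $e^{-\sqrt r/15}+o(1)$. No argument that fixes $J$ in advance can remove the logarithm from \eqref{eq:cohen}.

\textbf{The error factor.}
Allowing exceptions does not remove the factor $m/s$ from \eqref{eq:main}. Section~\ref{sec:lowerproof} gives a matrix with $r=1$ whose squared error is at least $(1-o(1))(m/s)\sigma_2^2$ whenever $s$ and $|J|$ are $o(m)$.

\section{Conclusion}

The spectral norm guarantee for uniform sampling holds for every matrix once $O(m(r+\log(1/\delta))/(\epsilon s))$ columns are set aside, and this order is optimal. Incoherence and logarithmic oversampling are needed only to cover those remaining columns. For kernels that decay with distance, it is natural to ask whether the exceptional targets can be taken among the near neighbors of the sources. A positive answer would help to explain the nearest neighbor heuristic of \cite{MB}. We leave this question open.

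\section{Appendix}\label{sec:appendix}

We first prove a lemma on random subsets and four lemmas on a convex program. We combine them to prove Theorem~\ref{thm:dom}, and then derive the other results.

\subsection{A lemma on random subsets}

The first lemma turns a leave-one-out inequality into an exponential tail bound. Related conversions appear in \cite{ACSZ,Hanneke}. Our proof uses a difference inequality in the sample size, in the spirit of Russo's formula \cite{Russo}.

\begin{lemma}\label{lem:tail}
Let $\Bad$ be a family of subsets of $[m]$ that is closed under taking subsets, and let $1\le i_0\le s<m$ be integers. Given numbers $\ell(T,j)\in[0,1]$ for $j\in T\subseteq[m]$, define
\[
\avin(T)=\frac1{|T|}\sum_{j\in T}\ell(T,j),\qquad
\avout(T)=\frac1{m-|T|}\sum_{j\notin T}\ell(T\cup\{j\},j).
\]
Suppose that $\avout(T)-\avin(T)\ge\rho>0$ for all $T\in\Bad$ with $i_0\le|T|\le s$. Then
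\[
\Prob\{S\in\Bad\}\le e^{1-\rho(s-i_0+1)} .
\]
\end{lemma}

\begin{proof}
Let $j_1,\dots,j_m$ be a uniformly random ordering of $[m]$, and let $S_i=\{j_1,\dots,j_i\}$. Put
\[
\pi_i=\Prob\{S_i\in\Bad\},\qquad G_i=\E\big[\one\{S_i\in\Bad\}(1-\ell(S_i,j_i))\big].
\]
Then $0\le G_i\le\pi_i\le1$, and $\pi_i$ is nonincreasing. We may assume $\pi_s>0$.

Given $S_i$, the index $j_i$ is uniform on $S_i$ and $j_{i+1}$ is uniform on its complement. Also, $S_{i+1}\in\Bad$ implies $S_i\in\Bad$. Hence, for $i_0\le i\le s$,
\[
G_{i+1}\le\E\big[\one\{S_i\in\Bad\}(1-\avout(S_i))\big]
\le\E\big[\one\{S_i\in\Bad\}(1-\avin(S_i)-\rho)\big]=G_i-\rho\pi_i .
\]
Since $\pi_i\ge\max\{G_i,\pi_s\}$, it follows that
\[
\rho\le\frac{G_i-G_{i+1}}{\pi_i}\le\int_{G_{i+1}}^{G_i}\frac{du}{\max\{u,\pi_s\}} .
\]
Summing over $i$ gives $\rho(s-i_0+1)\le\int_0^1du/\max\{u,\pi_s\}=1+\log(1/\pi_s)$.
\end{proof}

\subsection{Construction of the exceptional set}

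In this subsection the $v_j$ are as in Theorem~\ref{thm:dom}, and in addition $M\prec I$. We call $J$ \emph{admissible} for $T\subseteq[m]$ if
\[
M_{J^c}\preceq\eta^{-1}M_T+(I-M).
\]
Here $\eta=(1-\epsilon)s/m$ whatever the size of $T$, so $p/2\le\eta\le1$. Set
\[
\beta=\frac\epsilon8,\qquad\kappa=\frac\gamma\beta,\qquad L=\frac{\epsilon^2p}{32\gamma},
\qquad\text{so that}\quad L\kappa=\frac{\epsilon p}4 .
\]
For $x>0$ define
\begin{equation}\label{eq:g}
g(x)=\int_0^1\frac{du}{x+u/\kappa}=\kappa\log\Big(1+\frac1{\kappa x}\Big),
\end{equation}
and let $\psi$ be an antiderivative of $g$. The function $g$ decreases strictly from $\infty$ to $0$, and $g(x)\le1/x$. Let $\xi>0$ solve $g(\xi)=\eta$. From $u/(e^u-1)\le e^{-u/2}$ and $\eta/2\ge L\kappa$, we get
\begin{equation}\label{eq:xi}
p\,\xi\le2\eta\xi=\frac{2\eta/\kappa}{e^{\eta/\kappa}-1}\le2e^{-L}.
\end{equation}

\textbf{The program.}
For $T\subseteq[m]$ and thresholds $t\in[\beta/2,\beta]^m$, let $X=X(T,t)$ maximize
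\begin{equation}\label{eq:program}
\tr\psi(X)-\tr\big[(M_T+\eta(I-M))X\big]+\eta\sum_{j=1}^m\min\{v_j^\top Xv_j,\,t_j\}
\end{equation}
over symmetric matrices $X\succeq\xi I$. The objective is continuous and strictly concave. It tends to $-\infty$ as $\|X\|\to\infty$, uniformly in $t$, because $I-M\succ0$, $\psi$ grows at most logarithmically, and the last sum is bounded. So the maximizer exists, is unique, and depends continuously on $t$. Define the following functions of $(T,t)$:
\[
x_j=v_j^\top Xv_j,\qquad y_j=\min\{x_j,\beta\},\qquad z_j=x_j-\xi\|v_j\|^2\ge0,\qquad J(T,t)=\{j:x_j\ge t_j\}.
\]

The gradient of $\tr\psi(X)$ is $g(X)$. By the first-order optimality condition, there are weights $w_j\in[0,1]$, with $w_j=1$ if $x_j<t_j$ and $w_j=0$ if $x_j>t_j$, such that the matrix
\[
Y=M_T+\eta(I-M)-\eta\sum_{j=1}^mw_jv_jv_j^\top
\]
satisfies
\begin{equation}\label{eq:vi}
\tr\big[(Y-g(X))(X'-X)\big]\ge0\qquad\text{for all }X'\succeq\xi I .
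\end{equation}

\begin{lemma}\label{lem:adm}
The set $J(T,t)$ is admissible for $T$.
\end{lemma}

\begin{proof}
Taking $X'=X+vv^\top$ in \eqref{eq:vi}, with $v$ arbitrary, gives $Y\succeq g(X)\succ0$. The claim follows because all weights are nonnegative and $w_j=1$ for $j\notin J(T,t)$.
\end{proof}

\begin{lemma}\label{lem:trace}
For all $T$ and $t$,
\[
\sum_{j\in T}z_j\le\eta\sum_{j=1}^mx_j\one\{x_j\le t_j\}+\frac{\epsilon p}4\sum_{j=1}^my_j+de^{-L}.
\]
\end{lemma}

\begin{proof}
Let $Z=X-\xi I\succeq0$, so that $z_j=v_j^\top Zv_j$. Taking $X'=\xi I$ in \eqref{eq:vi} gives
\[
\sum_{j\in T}z_j+\eta\tr[(I-M)Z]-\eta\sum_jw_jz_j\le\tr[g(X)Z].
\]
The matrices $X$, $Z$ and $g(X)$ commute, and $0\prec g(X)\preceq\eta I$. Thus $g(X)Z\preceq g(X)X$ and $g(X)Z\preceq\eta Z$. Writing $I=M+(I-M)$, we obtain
\[
\tr[g(X)Z]\le\tr[Mg(X)X]+\eta\tr[(I-M)Z].
\]
Since $w_jz_j\le x_j\one\{x_j\le t_j\}$, it remains to bound $\tr[Mg(X)X]$.

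We claim that, for all $u>0$,
\[
u\log(1+1/u)\le L\min\{u,1\}+e^{-L}.
\]
For $u\ge1$, the left side is at most $1\le L+e^{-L}$. For $u\le1$, we have $u\log(1+1/u)-Lu\le u\log(2e^{-L}/u)\le2e^{-L-1}$. This proves the claim. With $u=\kappa x$, it reads $xg(x)\le L\kappa\,\phi(x)+e^{-L}$, where $\phi(x)=\min\{x,1/\kappa\}$.

Now $\phi(X)\preceq X$ and $\phi(X)\preceq I/\kappa$, so $v_j^\top\phi(X)v_j\le\min\{x_j,\gamma/\kappa\}=y_j$. Therefore
\[
\tr[Mg(X)X]=\sum_jv_j^\top g(X)Xv_j\le L\kappa\sum_jy_j+de^{-L}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stable}
Suppose that $(T',t')$ is obtained from $(T,t)$ either by adding $j$ to $T$ or by changing only $t_j$. Then $y_j(T',t')\ge e^{-2\beta}y_j(T,t)$.
\end{lemma}

\begin{proof}
Primes denote quantities that belong to $(T',t')$. We may assume $x_j'<x_j$. Then $v_j\ne0$, and so $x_j'>0$. Adding the inequalities \eqref{eq:vi} for the two programs, each tested at the maximizer of the other, gives
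\begin{equation}\label{eq:mono}
\tr\big[(g(X')-g(X))(X-X')\big]\le\tr\big[(Y'-Y)(X-X')\big].
\end{equation}

The right side of \eqref{eq:mono} equals
\[
\one\{T'\ne T\}(x_j-x_j')-\eta\sum_{i=1}^m(w_i'-w_i)(x_i-x_i').
\]
Whenever $t_i'=t_i$, the rule for the weights implies $(w_i'-w_i)(x_i-x_i')\ge0$. If $t_j$ has changed, then $T'=T$ and the term $i=j$ contributes at most $\eta(x_j-x_j')$. In both cases the right side is at most $x_j-x_j'$.

For the left side, let $B,C\succ0$, and let $\mu_1,\dots,\mu_N>0$ be the eigenvalues of $C^{-1}B$. Put $b=v_j^\top Bv_j$ and $c=v_j^\top Cv_j$. The ratio $b/c$ lies between the smallest and largest $\mu_i$, and $\mu+\mu^{-1}-2$ is convex and nonnegative for $\mu>0$. Hence
\[
\tr\big[(C^{-1}-B^{-1})(B-C)\big]=\sum_i(\mu_i+\mu_i^{-1}-2)\ge\frac{(b-c)^2}{bc}.
\]
Apply this with $B=X+(u/\kappa)I$ and $C=X'+(u/\kappa)I$, and integrate over $u\in[0,1]$. By \eqref{eq:g} and $\|v_j\|^2/\kappa\le\beta$, the left side of \eqref{eq:mono} is at least
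\[
\int_0^1\frac{(x_j-x_j')^2\,du}{(x_j+u\beta)(x_j'+u\beta)}=\frac{x_j-x_j'}{\beta}\,\log\frac{1+\beta/x_j'}{1+\beta/x_j}.
\]

Comparing the two sides gives $1+\beta/x_j'\le e^\beta(1+\beta/x_j)$. Since $e^\beta-1\le\beta e^\beta$, this implies $1/x_j'\le e^\beta(1+1/x_j)$. Thus
\[
x_j'\ge e^{-\beta}\frac{x_j}{1+x_j}\ge e^{-\beta}\frac{y_j}{1+y_j}\ge e^{-2\beta}y_j .
\]
We also have $\beta\ge e^{-2\beta}y_j$, so the same bound holds for $y_j'=\min\{x_j',\beta\}$.
\end{proof}

Now let $t_1,\dots,t_m$ be independent and uniform on $[\beta/2,\beta]$. We write $\E_t$ and $\Prob_t$ for averages over the thresholds, with $T$ fixed.

\begin{lemma}\label{lem:ties}
For all $T$ and $j$,
\[
\E_t\big[x_j\one\{x_j\le t_j\}\big]\le e^{2\beta}\,\E_ty_j-\frac\beta2\,\Prob_t\{j\in J(T,t)\}.
\]
\end{lemma}

\begin{proof}
If $x_j\le t_j$ then $x_j=y_j$, and otherwise $y_j\ge\beta/2$. So
\[
x_j\one\{x_j\le t_j\}\le y_j-\frac\beta2\one\{x_j\ge t_j\}+\frac\beta2\one\{x_j=t_j\}.
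\]
The tie $x_j=t_j$ can have positive probability, since $x_j$ depends on $t_j$. To bound this probability, fix the other thresholds and let $a$ be the minimum of $y_j$ over $t_j$. By Lemma~\ref{lem:stable}, every value of $y_j$ lies in $[a,e^{2\beta}a]$. At a tie, $t_j=y_j$ lies in this interval as well. The conditional probability of a tie is therefore at most $(2/\beta)(e^{2\beta}-1)a$. Since $a\le y_j$, averaging gives
\[
\frac\beta2\,\Prob_t\{x_j=t_j\}\le(e^{2\beta}-1)\,\E_ty_j .
\]
Taking expectations in the first display completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dom}}

If $s=m$, take $J=\emptyset$. Assume from now on that $s<m$.

We may also assume $M\prec I$. Indeed, replacing every $v_j$ by $cv_j$, with $0<c<1$, preserves the hypotheses. There are finitely many pairs $(T,J)$, and failure of admissibility is an open condition. So, for $c$ close to one, every pair that is admissible for the scaled vectors is admissible for the original ones.

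Let $k=k(d,\gamma)$, and let $\Bad$ be the family of sets $T$ that have no admissible $J$ with $|J|\le k$. It is closed under taking subsets, because $M_T$ increases with $T$. We apply Lemma~\ref{lem:tail} with
\[
i_0=\lceil(1-\epsilon/4)s\rceil,\qquad\ell(T,j)=\beta^{-1}\,\E_t\min\{z_j(T,t),\beta\}\in[0,1].
\]
Fix $T\in\Bad$ with $i_0\le|T|\le s$, and put $\Theta=\sum_{j=1}^m\E_ty_j(T,t)\ge0$.

\textbf{Indices in $T$.}
By Lemma~\ref{lem:adm}, $|J(T,t)|>k$ for every $t$. Lemmas~\ref{lem:trace} and~\ref{lem:ties} then give
\begin{equation}\label{eq:in}
\beta|T|\avin(T)\le\Big(\eta e^{2\beta}+\frac{\epsilon p}4\Big)\Theta-\frac{\eta\beta k}2+de^{-L}.
\end{equation}

\textbf{All indices.}
Let $\bar\ell=m^{-1}\sum_{j=1}^m\ell(T\cup\{j\},j)$. We always have $\min\{z_j,\beta\}\ge y_j-\xi\|v_j\|^2$. Using Lemma~\ref{lem:stable} when $j\notin T$, we get for every $j$
\[
\beta\,\ell(T\cup\{j\},j)\ge e^{-2\beta}\,\E_ty_j(T,t)-\xi\|v_j\|^2 .
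\]
Sum over $j$, and use $(1-\epsilon/4)p\le|T|/m\le p$ and \eqref{eq:xi}. This gives
\begin{equation}\label{eq:all}
\beta|T|\,\bar\ell\ge\Big(1-\frac\epsilon4\Big)pe^{-2\beta}\Theta-2de^{-L}.
\end{equation}

\textbf{The gap.}
Since $2\beta=\epsilon/4$ and
\[
\Big(1-\frac\epsilon4\Big)e^{-\epsilon/4}\ge1-\frac\epsilon2\ge\frac{1-\epsilon}{1-\epsilon/4}+\frac\epsilon4\ge(1-\epsilon)e^{\epsilon/4}+\frac\epsilon4,
\]
the coefficient of $\Theta$ in \eqref{eq:all} is at least the one in \eqref{eq:in}. Subtracting and using \eqref{eq:k}, we find
\[
|T|\big(\bar\ell-\avin(T)\big)\ge\frac{\eta k}2-\frac{3de^{-L}}\beta\ge\frac{pk}4-\frac{24de^{-L}}\epsilon=\frac4\epsilon\log\frac e\delta .
\]
The number $\bar\ell$ is a convex combination of $\avin(T)$ and $\avout(T)$, and it exceeds $\avin(T)$. Hence
\[
\avout(T)-\avin(T)\ge\bar\ell-\avin(T)\ge\rho:=\frac4{\epsilon s}\log\frac e\delta .
\]
Finally, $s-i_0+1=\lfloor\epsilon s/4\rfloor+1\ge\epsilon s/4$. Lemma~\ref{lem:tail} yields $\Prob\{S\in\Bad\}\le e^{1-\log(e/\delta)}=\delta$. \qed

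\subsection{Proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:whole} and Theorem~\ref{thm:id}}

The first argument adapts the standard deterministic bound for column sampling \cite[Theorem 9.1]{HMT} to a subset of the columns.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $\|(I-\Pi)A_{J^c}\|$ is the supremum of $\|A_{J^c}^\top q\|$ over all $q$ with $\|q\|\le1$ and $A_S^\top q=0$.

(a) Apply Theorem~\ref{thm:dom} to $v_j=V_1^\top e_j$, for which $M=I$ and $d=r$. For $q\in\R^n$, write $A^\top q=f+h$ with $f=V_1V_1^\top A^\top q$. The vector $f$ is in the range of $V_1$, so \eqref{eq:dom} and the singular value decomposition give
\begin{equation}\label{eq:fh}
\|f_{J^c}\|\le\eta^{-1/2}\|f_S\|,\qquad\|h\|\le\sigma_{r+1}\|q\| .
\end{equation}
If $A_S^\top q=0$, then $f_S=-h_S$. With $R=J^c\setminus S$, the Cauchy--Schwarz inequality gives
\[
\|A_{J^c}^\top q\|=\|f_R+h_R\|\le\eta^{-1/2}\|h_S\|+\|h_R\|\le\sqrt{1+\eta^{-1}}\;\|h\| .
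\]
This proves \eqref{eq:main}.

(b) Let $H=AA^\top+\lambda I$, and apply Theorem~\ref{thm:dom} to $v_j=H^{-1/2}a_j$. Here $\tr M=d_\lambda$, $\|v_j\|^2\le\gamma_\lambda$ and $I-M=\lambda H^{-1}$. Multiplying \eqref{eq:dom} by $H^{1/2}$ on both sides gives the first inequality in \eqref{eq:ridge}. Evaluating it at vectors $q$ with $A_S^\top q=0$ gives the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:whole}]
We use the vectors $v_j$ and the sets $J$ of the preceding proof. Under the hypothesis of (a), we have $M_{J^c}=I-M_J\succeq(1-\Gamma)I$. So \eqref{eq:dom} gives $\|f\|^2\le\|f_S\|^2/((1-\Gamma)\eta)$. The preceding argument, with $\emptyset$ and $(1-\Gamma)\eta$ in place of $J$ and $\eta$, proves the error bound.

Next, let $d\ge1$, and suppose that $L=\epsilon^2s/(32m\gamma)\ge\log(4d/\delta)$. If $|J|\le k(d,\gamma)$, then
\[
\|M_J\|\le\gamma\,k(d,\gamma)=\frac\epsilon{2L}\Big(6de^{-L}+\log\frac e\delta\Big)\le\frac\epsilon{2L}\Big(\frac52+\log\frac1\delta\Big)\le\epsilon,
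\]
because $2\log4>5/2$. With $d=r$, this proves the last claim of (a).

With $d=\max\{d_\lambda,1\}$ and $\gamma_\lambda$ in place of $\gamma$, the same estimate gives $A_JA_J^\top\preceq\epsilon H$. Adding this to \eqref{eq:ridge} yields $(1-\epsilon)AA^\top\preceq\eta^{-1}A_SA_S^\top+(1+\epsilon)\lambda I$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
We have $Kq=f+h$ and $\|f_S\|\le\|K_Sq\|+\|h\|$. So \eqref{eq:allq} follows from \eqref{eq:fh}.

Write $K-\tilde K=KF$, where $F=I_n-I_n(:,\mathcal I)P$. If the skeleton is listed first, then $P=[\,I\ \ W\,]$ and
\[
F=\begin{bmatrix}0&-W\\0&I\end{bmatrix},\qquad\|F\|^2\le1+\|W\|^2\le1+r(n-r).
\]
By \eqref{eq:id} and $\sigma_{r+1}(K_S)\le\sigma_{r+1}$, we also have $\|K_SF\|\le\sqrt{1+r(n-r)}\,\sigma_{r+1}$. Applying \eqref{eq:allq} to $Fq$ gives the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

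We use copies of a standard hard instance for column selection; see, for example, \cite{BDM}. Let $\mu=\Lambda/\epsilon^2$, $b=\lceil\mu/p\rceil$ and $n=rb$. In the limit considered, $b\to\infty$ and $n/m\to0$. With $\one\in\R^b$ the vector of ones, define
\[
D=(I_b+m\one\one^\top)^{1/2},\qquad A=\big[\,\operatorname{diag}(D,\dots,D)\ \ \ 0\,\big]\in\R^{n\times m},
\]
where there are $r$ blocks. Then $\sigma_{r+1}=1$ and $\gamma=1/b$, so $\epsilon^2s/(m\gamma)\to\Lambda$.

\textbf{One block.}
Let $s_i$ be the number of sampled columns in block $i$. Different blocks are orthogonal. After projection, the residuals of the unsampled columns of block $i$ have as their Gram matrix a Schur complement of $D^2$, namely $I+(s_i+1/m)^{-1}\one\one^\top$, of order $b-s_i$. If $c\ge1$ columns of the block lie outside $S\cup J$, it follows that
\begin{equation}\label{eq:block}
\|(I-\Pi)A_{J^c}\|^2\ge1+\frac c{s_i+1/m}.
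\end{equation}
So \eqref{eq:main} forces $J$ to contain at least $b-s_i-(s_i+1/m)/\eta$ columns of the block.

Call block $i$ \emph{light} if $s_i\le\nu$, where $\nu=(1-2\epsilon)\mu$. For a light block, the number of columns just computed is at least
\[
\frac1p\Big(\mu-p\mu-\frac{\nu+1/m}{1-\epsilon}\Big)=\frac1p\Big(\frac{\epsilon\mu}{1-\epsilon}-o(1)\Big).
\]
This eventually exceeds $\epsilon\mu/p=\Lambda m/(\epsilon s)$.

\textbf{The number of light blocks.}
The vector $(s_1,\dots,s_r)$ is multivariate hypergeometric. Since $b/m\to0$, $s/m\to0$ and $sb/m\to\mu$, it converges in law to $r$ independent Poisson variables of mean $\mu$. Let $Q_\mu$ and $Q_\nu$ be the Poisson laws with means $\mu$ and $\nu$. A Poisson variable is at most its mean with probability at least $1/e$ \cite{Teicher}. By the Cauchy--Schwarz inequality,
\[
e^{-2}\le Q_\nu([0,\nu])^2\le Q_\mu([0,\nu])\sum_{i\ge0}\frac{Q_\nu(i)^2}{Q_\mu(i)}=Q_\mu([0,\nu])\,e^{(\mu-\nu)^2/\mu}.
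\]
Here $(\mu-\nu)^2/\mu=4\Lambda$. In the limit, the blocks are therefore light independently, each with probability at least $\theta$. This proves (a).

For (b), at least $r/2$ blocks contain fewer than $\Lambda m/(\epsilon s)$ elements of the fixed set $J$. For \eqref{eq:main} to hold, none of them can be light. This has probability at most $(1-\theta)^{r/2}+o(1)$. \qed

\medskip
The last claim of section~\ref{sec:lower} follows from the same construction with $r=1$ and $b=m-1$. In that case \eqref{eq:block} holds with $s_1\le s$ and $c\ge m-1-s-|J|$.

\begin{thebibliography}{99}\small

\bibitem{ACSZ} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy, \emph{Optimal PAC bounds without uniform convergence}, FOCS 2023; arXiv:2304.09167.

\bibitem{AM} A. El Alaoui and M. W. Mahoney, \emph{Fast randomized kernel ridge regression with statistical guarantees}, NIPS 2015.

\bibitem{ALO} Z. Allen-Zhu, Z. Liao, and L. Orecchia, \emph{Spectral sparsification and regret minimization beyond matrix multiplicative updates}, STOC 2015.

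\bibitem{Simons} N. Amsel et al., \emph{Linear systems and eigenvalue problems: open questions from a Simons workshop}, arXiv:2602.05394, 2026.

\bibitem{Bach} F. Bach, \emph{Sharp analysis of low-rank kernel matrix approximations}, COLT 2013.

\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput., 41 (2012).

\bibitem{BDM} C. Boutsidis, P. Drineas, and M. Magdon-Ismail, \emph{Near-optimal column-based matrix reconstruction}, SIAM J. Comput., 43 (2014).

\bibitem{CGMR} H. Cheng, Z. Gimbutas, P.-G. Martinsson, and V. Rokhlin, \emph{On the compression of low rank matrices}, SIAM J. Sci. Comput., 26 (2005).

\bibitem{CD} J. Chiu and L. Demanet, \emph{Sublinear randomized algorithms for skeleton decompositions}, SIAM J. Matrix Anal. Appl., 34 (2013).

\bibitem{CLMMPS} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, \emph{Uniform sampling for matrix approximation}, ITCS 2015; arXiv:1408.5099.

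\bibitem{CY} A. Cortinovis and L. Ying, \emph{A sublinear-time randomized algorithm for column and row subset selection based on strong rank-revealing QR factorizations}, arXiv:2402.13975, 2024.

\bibitem{Epperly} E. N. W. Epperly, \emph{A new analysis of the randomly pivoted Cholesky algorithm}, arXiv:2608.20633, 2026.

\bibitem{Gittens} A. Gittens, \emph{The spectral norm error of the na\"ive Nystr\"om extension}, arXiv:1110.5305, 2011.

\bibitem{GM} A. Gittens and M. W. Mahoney, \emph{Revisiting the Nystr\"om method for improved large-scale machine learning}, J. Mach. Learn. Res., 17 (2016).

\bibitem{GE} M. Gu and S. C. Eisenstat, \emph{Efficient algorithms for computing a strong rank-revealing QR factorization}, SIAM J. Sci. Comput., 17 (1996).

\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp, \emph{Finding structure with randomness}, SIAM Rev., 53 (2011).

\bibitem{Hanneke} S. Hanneke, \emph{Refined error bounds for several learning algorithms}, J. Mach. Learn. Res., 17 (2016).

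\bibitem{Karger} D. R. Karger, \emph{Random sampling and greedy sparsification for matroid optimization problems}, Math. Program., 82 (1998).

\bibitem{KKT} D. R. Karger, P. N. Klein, and R. E. Tarjan, \emph{A randomized linear-time algorithm to find minimum spanning trees}, J. ACM, 42 (1995).

\bibitem{KM} V. Koltchinskii and S. Mendelson, \emph{Bounding the smallest singular value of a random matrix without concentration}, Int. Math. Res. Not., 2015.

\bibitem{MB} W. B. March and G. Biros, \emph{Far-field compression for fast kernel summation methods in high dimensions}, arXiv:1409.2802, 2014.

\bibitem{MM} C. Musco and C. Musco, \emph{Recursive sampling for the Nystr\"om method}, NIPS 2017.

\bibitem{Oliveira} R. I. Oliveira, \emph{The lower tail of random quadratic forms with applications to ordinary least squares}, Probab. Theory Related Fields, 166 (2016).

\bibitem{Russo} L. Russo, \emph{On the critical percolation probabilities}, Z. Wahrsch. Verw. Gebiete, 56 (1981).

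\bibitem{SV} N. Srivastava and R. Vershynin, \emph{Covariance estimation for distributions with $2+\varepsilon$ moments}, Ann. Probab., 41 (2013).

\bibitem{Teicher} H. Teicher, \emph{An inequality on Poisson probabilities}, Ann. Math. Statist., 26 (1955).

\bibitem{Tropp} J. A. Tropp, \emph{Improved analysis of the subsampled randomized Hadamard transform}, Adv. Adapt. Data Anal., 3 (2011).

\end{thebibliography}

\end{document}
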